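# Two Averages Suffice for Contrastive Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Zimmermann et al. (2021) proved that an encoder minimizing the InfoNCE loss recovers hyperspherical latents up to an orthogonal map and a scale. Their argument first shows that the encoder induces an isometry, and then proves a rigidity theorem of Mazur–Ulam type. We give a proof that needs neither step. We multiply the optimality condition by a latent vector and average, and then do so again. The first average produces a linear decoder, and the second shows that it is orthogonal. The argument uses no derivatives, no normalization of the encoder and no choice of reference points. The same calculation leads to proofs of the companion results on convex bodies, without the three theorems on isometries on which they originally relied.

## 1 Introduction

Contrastive methods train an encoder to pick out, among several observations, the one related to a given anchor (van den Oord et al., 2018). Zimmermann et al. (2021) described what such an encoder learns. Suppose that a generator $g$ produces the observations from uniform latents on a hypersphere, and that related latents follow a von Mises–Fisher (vMF) distribution. Their main result, Theorem 2, says that for an optimal encoder $f$ the map $h=f\circ g$ is a scaled orthogonal transformation.

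The proof has a statistical part and a geometric part. The statistical part is standard: at the optimum, the model's conditional distribution equals the true one. After rescaling $h$ to a map $u$, this reads

$$u(y)^\top u(z)=y^\top z+c(z),$$

where $c$ comes from an unknown partition function. The geometric part determines $c$, concludes that $u$ is an isometry, and proves that such isometries are linear.

We observe that $c$ need not be determined. The latent $y$ has mean zero, so multiplying by $y$ and averaging removes $c$. Its covariance is a multiple of the identity, so the same operation expresses $z$ as a linear function of $u(z)$. Repeating the operation in $z$ gives orthogonality.

This paper makes three contributions:

- We prove the main theorem of Zimmermann et al. in full, with its geometric part replaced by two expectations.
- The proof gives a formula for the orthogonal matrix, and it applies unchanged to encoders that are neither continuous nor normalized.
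- We reuse the calculation to prove their Theorems 5 and 6 on convex bodies, without the results of Mankiewicz (1972), Całka (1982) and Li & So (1994).

## 2 Related Work

**Contrastive learning.** Wang & Isola (2020) computed the limit of InfoNCE for many negative samples, and Zimmermann et al. (2021) read this limit as a cross-entropy. The form of the optimal score is also well known (van den Oord et al., 2018; Ma & Collins, 2018; Poole et al., 2019). Our Proposition 1 condenses these ideas, and we claim no novelty for it.

The identifiability theory has since been extended to other losses and latent distributions (Matthes et al., 2023; Schneider et al., 2023; Rusak et al., 2025; Mikulasch & Zenke, 2026). The statement closest to ours is due to Zaliaduonis et al. (2026), who remove differentiability for normalized encoders. They keep the route through isometries and finish with an almost-everywhere Mazur–Ulam theorem, proved separately by Zaliaduonis & Gatidis (2026).

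**Nonlinear ICA.** A common technique cancels a partition function by subtracting log-densities at finitely many reference points (Hyvärinen et al., 2019; Khemakhem et al., 2020; Roeder et al., 2021). A rank condition then makes the resulting linear system invertible. This is the method closest to ours, and our first average is an integrated version of it. Using the latent itself as the weight dispenses with the reference points. It also makes the second average reproduce the matrix of the first, which gives invertibility and orthogonality together. That matrix describes the projection of $u$ onto linear functions. This projection also appears in spectral analyses of objectives that constrain the distribution of the representation (Klindt et al., 2026; Nicollier et al., 2026).

**Isometries of normed spaces.** For convex bodies we use the Euclidean structure defined by the second moments of a norm's unit ball. This is the classical Binet–Legendre construction, with which Matveev & Troyanov (2012) reduce questions in Finsler geometry to Riemannian ones. We combine it with the familiar principle that a nonexpanding map which preserves volume must preserve distances, and we prove the case we need.

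## 3 Theory

Let $\mathcal Z\subset\mathbb R^N$ be the latent space. Densities and null sets refer to the uniform probability measure on $\mathcal Z$. An injective generator $g:\mathcal Z\to\mathcal X$ and an encoder $f:\mathcal X\to\mathbb R^N$ define $h=f\circ g$. The anchor $z$ is uniform, and its positive partner $\tilde z$ has density $p(\cdot|z)$. The variables $y,y_1,y_2,\dots$ are uniform and independent of each other and of $(z,\tilde z)$.

For a similarity score $s_h$, the InfoNCE loss with $M$ negative samples is

$$
\mathcal L_M(f)=\mathbb E\left[-\log\frac{e^{s_h(z,\tilde z)}}{e^{s_h(z,\tilde z)}+\sum_{i=1}^M e^{s_h(z,y_i)}}\right]. \tag{1}
$$

We write $\mathcal L_\infty(f)=\lim_{M\to\infty}(\mathcal L_M(f)-\log M)$. The score defines the model conditional

$$
q_h(y|z)=\frac{e^{s_h(z,y)}}{C_h(z)},\qquad C_h(z)=\mathbb E_y\,e^{s_h(z,y)}. \tag{2}
$$

The hyperspherical setting, with parameters $\kappa,\tau>0$, is

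$$
\mathcal Z=\mathbb S^{N-1},\qquad p(y|z)=C_p^{-1}e^{\kappa y^\top z},\qquad s_h(z,y)=h(y)^\top h(z)/\tau. \tag{3}
$$

Throughout, we minimize over a class $\mathcal F$ of encoders with two properties.

- **(B)** For every $f\in\mathcal F$, the map $h$ is bounded and measurable.
- **(R)** The model can match the data: some $f^*\in\mathcal F$ has $q_{h^*}=p$.

Property (B) holds for encoders with values on a hypersphere, whether its radius is fixed or learned. Property (R) is the matching hypothesis of Zimmermann et al., as spelled out in their Proposition 1. In setting (3), it holds whenever $\mathcal F$ contains an encoder equal to $\sqrt{\tau\kappa}\,g^{-1}$ on the data.

The argument has two steps: (1) a minimizer matches the true conditional, and (2) averaging the resulting identity twice shows that $h$ is a scaled orthogonal map. The complete proof is in Appx. A.1. Convex bodies are treated in Sec. 3.3 and Appx. A.2.

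### 3.1 Minimizers of the loss match the conditional

The first step uses only that the scores are bounded and measurable, so it serves both kinds of latent space.

**Proposition 1** (Minimizers match the conditional). *The limit $\mathcal L_\infty$ exists on $\mathcal F$, and each of its minimizers satisfies $q_h=p$ almost everywhere.*

### 3.2 Two averages recover the latents on the hypersphere

The second step uses only the first two moments of the latents.

**Proposition 2** (Two averages). *Let $y,z$ be independent, identically distributed vectors in $\mathbb R^N$ with $\mathbb E[y]=0$ and $\mathbb E[yy^\top]=\gamma I$, where $\gamma>0$. Let $u$ be a bounded measurable map into $\mathbb R^N$ such that, for some real-valued function $c$,*

$$
u(y)^\top u(z)=y^\top z+c(z)\quad\text{almost surely}. \tag{4}
$$

*Then $A=\gamma^{-1}\mathbb E[u(y)y^\top]$ is orthogonal, and $u(z)=Az$ almost surely.*

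Together, the propositions give the main result.

**Theorem 1** (cf. Zimmermann et al., 2021, Theorem 2). *In setting (3), let $f$ minimize $\mathcal L_\infty$ over $\mathcal F$. Then there is an orthogonal matrix $A$ such that*

$$h(z)=\sqrt{\tau\kappa}\,Az$$

*for almost every $z\in\mathcal Z$. If $h$ is continuous, and in particular if it is differentiable, this holds for every $z\in\mathcal Z$.*

The matrix $\sqrt{\tau\kappa}\,A=N\,\mathbb E[h(z)z^\top]$ is the coefficient of the least-squares regression of the representation on the latents. The theorem also holds with any finite $M\ge1$ in place of the limit (Appx. A.3).

### 3.3 Averaging also recovers the latents on convex bodies

Now let $\mathcal Z$ be compact and convex with nonempty interior. Let $\delta(z,y)=j(\|z-y\|)$, where $\|\cdot\|$ is any norm and $j$ is a continuous increasing bijection of $[0,\infty)$. This covers the metrics and semi-metrics of Zimmermann et al. For $\lambda,\tau>0$, take

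$$
p(y|z)=C_p(z)^{-1}e^{-\lambda\delta(z,y)},\qquad s_h(z,y)=-\delta(h(z),h(y))/\tau. \tag{5}
$$

**Theorem 2** (cf. Zimmermann et al., 2021, Theorem 5). *In setting (5), let $f$ minimize $\mathcal L_\infty$ over $\mathcal F$. Suppose that $h$ is continuous on $\mathcal Z$ and differentiable in its interior. Then $h(z)=\rho Az+b$ on $\mathcal Z$, where $\rho>0$, $b\in\mathbb R^N$, and $A$ is a linear isometry of $\|\cdot\|$. In particular, $h$ is an invertible affine map.*

We do not require $h$ to map $\mathcal Z$ into itself. For the usual non-Euclidean norms, the individual factors are recovered as well.

**Theorem 3** (cf. Zimmermann et al., 2021, Theorem 6). *If the norm in Theorem 2 is the $L^\alpha$ norm with $1\le\alpha\le\infty$ and $\alpha\ne2$, then $A$ is a signed permutation matrix.*

## 4 Comparison with Earlier Proofs

Each argument in Table 1 starts from an equality of conditionals, so the table lists only the work that remains after that point. The second row improves the original proof by replacing its Jacobian computation with the textbook argument that maps preserving dot products are linear.

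*Table 1. Steps from equal conditionals to identifiability.*

| Argument | Remaining steps | Additional input |
|---|---|---|
| Zimmermann et al. (2021) | Equate the partition functions at $y=z$; deduce isometry; differentiate in both variables; show that the Jacobian is constant | Known radius, differentiability |
| The same, with a textbook ending | Pass from almost all pairs to all pairs; equate the partition functions at $y=z$; deduce isometry; expand in the image of an orthonormal basis | Known radius, continuity |
| Zaliaduonis et al. (2026) | Deduce isometry almost everywhere; select a simplex inductively; extend the isometry from its vertices; locate other points by their distances to the vertices | Normalized outputs |
| Roeder et al. (2021) | Select $N$ pairs of points; take log-ratios; invert the system (this gives linearity, but not yet orthogonality) | Rank condition |
| This paper | Average over $y$; average over $z$ | Bounded outputs |

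The loss determines $q_h$ only almost everywhere. An argument that evaluates $q_h$ on the diagonal or at selected points must therefore justify that evaluation, by regularity or by a careful selection. Averages are unaffected by null sets, so our proof has no such step.

On convex bodies, the original proof cites Całka (1982) for surjectivity, Mankiewicz (1972) for affinity, and Li & So (1994) for the linear isometries of $L^\alpha$. Ours uses Proposition 2 and two facts from calculus: the mean value inequality and the change-of-variables formula.

## 5 Conclusion

Once the conditionals agree, identifiability on the hypersphere follows from two moments of the latent distribution. The vanishing mean removes the partition function, and the isotropic covariance turns what remains into an orthogonal decoder. Preservation of distances is a consequence of this calculation. Like the original theorems, our results concern global minimizers of the population loss for a model that can match the data. They do not explain the robustness to mismatch observed by Zimmermann et al.

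## A Appendix

### A.1 Proofs for hyperspheres

**Proof of Proposition 1.** By (1),

$$
\mathcal L_M(f)-\log M=\mathbb E\left[\log\frac{e^{s_h(z,\tilde z)}+\sum_{i=1}^M e^{s_h(z,y_i)}}{M}-s_h(z,\tilde z)\right].
$$

The fraction tends to $C_h(z)$ almost surely by the law of large numbers. Since $s_h$ is bounded, so is the integrand, uniformly in $M$. Bounded convergence gives $\mathcal L_\infty(f)=-\mathbb E\log q_h(\tilde z|z)$. (The limit is the same if the positive term is omitted from the denominator of (1).)

The ratio $R=q_h(\tilde z|z)/p(\tilde z|z)$ has mean $1$, because $q_h(\cdot|z)$ is a density. For a minimizer $f$, property (R) therefore gives

$$
0\ \ge\ \mathcal L_\infty(f)-\mathcal L_\infty(f^*)=\mathbb E[R-1-\log R]. \tag{6}
$$

The integrand is nonnegative and vanishes only at $R=1$. As $p>0$, it follows that $q_h=p$ almost everywhere. ∎

**Proof of Proposition 2.** Multiply (4) by $\gamma^{-1}y$ and average over $y$. By Fubini's theorem, for almost every $z$,

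$$
A^\top u(z)=\gamma^{-1}\mathbb E[yy^\top]\,z+\gamma^{-1}\mathbb E[y]\,c(z)=z.
$$

Multiply this on the right by $\gamma^{-1}z^\top$ and average over $z$:

$$
A^\top A=\gamma^{-1}\mathbb E[zz^\top]=I.
$$

Thus the square matrix $A$ is orthogonal, and $u(z)=AA^\top u(z)=Az$. ∎

**Proof of Theorem 1.** By Proposition 1, $q_h=p$ almost everywhere. Taking logarithms gives (4) with $u=h/\sqrt{\tau\kappa}$ and $c(z)=\kappa^{-1}\log(C_h(z)/C_p)$. The law of a uniform unit vector is invariant under sign changes and permutations of coordinates, so $\mathbb E[y]=0$ and $\mathbb E[yy^\top]=I/N$. Proposition 2 now gives the claim almost everywhere. Continuous maps that agree almost everywhere on the sphere agree everywhere. ∎

### A.2 Proofs for convex bodies

Write $|\cdot|$ for the Euclidean norm and $J_u$ for the Jacobian of $u$. We use the change-of-variables formula in the following form (Rudin, 1987, Theorem 7.26). If $B\subset\mathbb R^N$ is open and $u:B\to\mathbb R^N$ is injective and differentiable, then

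$$\int_{u(B)}F=\int_B(F\circ u)\,|\det J_u|$$

for every measurable $F\ge0$, with both integrals taken against Lebesgue measure.

**Proof of Theorem 2.**

*Step 1: the Jacobians are scaled isometries.* Proposition 1 and continuity give $q_h=p$ everywhere. Dividing each density by its value at $y=z$ yields $\delta(h(z),h(y))=\lambda\tau\,\delta(z,y)$. Hence $h$ is injective and

$$
\|h(z)-h(y)\|=\phi(\|z-y\|),\qquad \phi(t)=j^{-1}(\lambda\tau j(t)).
$$

For interior $z$ and $\|v\|=1$, it follows that

$$\|J_h(z)v\|=\lim_{t\downarrow0}\phi(t)/t=:\rho,$$

which depends on neither $z$ nor $v$. We have $\rho>0$, since otherwise $h$ would be constant on the interior. Thus each $J_h(z)/\rho$ is a linear isometry of $\|\cdot\|$.

*Step 2: linear isometries are orthogonal in suitable coordinates.* Let $w$ be uniform on the open unit ball $B$ of $\|\cdot\|$. Then $\mathbb E[w]=0$, and $\Sigma=\mathbb E[ww^\top]$ is positive definite. We may assume that $\Sigma$ is a multiple of $I$: otherwise, change coordinates by $\Sigma^{-1/2}$ in both domain and range, carrying the norm along. A linear isometry $J$ maps $B$ onto itself, so $Jw$ has the law of $w$. Hence $J\Sigma J^\top=\Sigma$, and $J$ is orthogonal.

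*Step 3: $h$ is affine.* Fix an interior point $z_0$ and $\varepsilon>0$ with $z_0+\varepsilon B\subset\mathcal Z$, and define

$$
u(v)=\frac{h(z_0+\varepsilon v)-h(z_0)}{\varepsilon\rho},\qquad v\in B.
$$

The Jacobians of $u$ preserve both norms, and $u(0)=0$. The mean value inequality therefore gives, for all $v,w\in B$,

$$
\|u(v)\|\le\|v\|,\qquad |u(v)-u(w)|\le|v-w|. \tag{7}
$$

By the first inequality, $u(B)\subset B$. Since $u$ is injective and $|\det J_u|=1$, change of variables shows that $u(B)$ has full volume in $B$ and that $u$ preserves the uniform distribution on $B$.

For independent uniform $v,w$, the two sides of the second inequality in (7) thus have the same mean. They must agree almost everywhere, and by continuity everywhere. Because $u(0)=0$, expanding squares gives $u(v)^\top u(w)=v^\top w$. Proposition 2 and continuity show that $u$ is linear.

Consequently $J_h$ is locally constant on the connected interior of $\mathcal Z$. It therefore equals a single matrix $\rho A$, and $A$ is a linear isometry by Step 1. So $h(z)=\rho Az+b$ on the interior, and by continuity on its closure $\mathcal Z$. ∎

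**Proof of Theorem 3.** The $L^\alpha$ ball is invariant under sign changes and permutations of coordinates. Hence $\Sigma$ is already a multiple of $I$, and Step 2 shows that $A$ is orthogonal in the original coordinates. Each column $a$ of $A$ thus satisfies $|a|=\|a\|_\alpha=1$.

For finite $\alpha\neq2$, the numbers $|a_i|^\alpha-a_i^2$ sum to zero. As $|a_i|\le1$, they are all nonnegative or all nonpositive. So each vanishes, and $|a_i|\in\{0,1\}$. For $\alpha=\infty$, some $|a_i|$ equals $1$, which forces the other entries to vanish. In both cases the columns are signed standard basis vectors, and orthogonality makes $A$ a signed permutation matrix. ∎

### A.3 Finitely many negative samples

The proofs above do not depend on this section. It shows that the theorems also hold if one minimizes the loss before taking any limit. The statement is known (Ma & Collins, 2018; Matthes et al., 2023), and the symmetrization follows Poole et al. (2019).

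**Proposition 3.** *For each $M\ge1$, every minimizer of $\mathcal L_M$ over $\mathcal F$ satisfies $q_h=p$ almost everywhere. Hence Theorems 1–3 hold with $\mathcal L_M$ in place of $\mathcal L_\infty$.*

**Proof.** Put $y_0=\tilde z$. For $0\le i\le M$, write $p_i=p(y_i|z)$ and $q_i=q_h(y_i|z)$, and let $P=\sum_ip_i$ and $Q=\sum_iq_i$. By (1) and (2),

$$\mathcal L_M(f)-\mathcal L_M(f^*)=-\mathbb E\log R,\qquad R=\frac{q_0/Q}{p_0/P}.$$

Let $\mathbb E'$ denote expectation with $z,y_0,\dots,y_M$ independent and uniform. The actual law has the positive density $p_0$ with respect to this one. Symmetry in the $y_i$ gives

$$
\mathbb E[R]=\mathbb E'\!\left[\frac{q_0P}{Q}\right]=\frac1{M+1}\sum_{i=0}^M\mathbb E'\!\left[\frac{q_iP}{Q}\right]=\frac{\mathbb E'[P]}{M+1}=1.
$$

As in (6), a minimizer has $R=1$, that is, $q_0/p_0=Q/P$ almost everywhere. Exchanging $y_0$ and $y_1$ gives $q_1/p_1=Q/P$, and so $q_0p_1=p_0q_1$. Averaging over $y_1$ yields $q_0=p_0$ almost everywhere. ∎
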